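# A SHORT PROOF OF SPARSE RECOVERY VIA ITERATIVE THRESHOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Landweber iteration with a fixed hard threshold can recover a sparse signal over a redundant dictionary. Herrity, Gilbert, and Tropp showed that it recovers any sum of $m$ distinct atoms when the cumulative coherence satisfies $\mu_1(m-1)+\mu_1(m)<1$. We prove their theorem by induction on one entrywise inequality, which gives the support and the convergence rate together. The induction step is a single estimate, valid at every coordinate and every iteration. The same estimate extends the theorem to unequal coefficients, with a range of thresholds that cannot be enlarged in general.

## 1. INTRODUCTION

Many signals are combinations of a few vectors from a large dictionary, and one would like to find those vectors cheaply. Iterative thresholding alternates a gradient step on the squared residual with the deletion of small coefficients. Its soft-thresholding form was analyzed in [1].

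In 2006, Herrity, Gilbert, and Tropp [2, Theorem 3.1] gave a recovery guarantee for the hard-thresholding form, which they called GENERAL IT. Their hypothesis is the one Tropp had used for Orthogonal Matching Pursuit and Basis Pursuit [3]. Their argument has two stages. The first splits the correlations of the signal with the atoms into two blocks, bounds each block from both sides, and concludes that one iteration finds the support. The second states that the support persists and that the error decays geometrically. The second stage is not proved there, and it requires both blocks to be controlled again at each later iteration.

A version of the first stage is now the textbook analysis of one-step thresholding [4, Chapter 5]. Maleki [5] and Zeng, Lin, and Xu [6] treat thresholds that adapt to the iterate, using several lemmas to follow the atoms as they enter the support. The closest argument to ours is that of Jiao, Jin, and Lu [7], who propagate a support inclusion and an $\ell_\infty$ bound by induction. They estimate the two blocks separately and use a scalar lemma that adds the threshold to the error, so their bound tends to zero only if the threshold does.

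We prove the theorem of [2] in one stage. The idea is to bound the error by a multiple of the coefficient vector itself. Such a bound is trivially true at the starting point, and it forces thresholding to act as multiplication by that vector, which reproduces the bound with a smaller constant. No separate analysis of the first iteration, block decomposition, or auxiliary lemma is needed. The use of cumulative coherence and the choice of threshold come from [2], and the entrywise error identity below is standard [5, 7]. The simplification lies in the choice of induction hypothesis.

Section 2 fixes notation. Section 3 contains the proof, followed by an extension on which the proof does not depend. Section 4 shows that the range of thresholds is sharp.

## 2. PRELIMINARIES

A *dictionary* is a finite spanning family $\{\phi_\omega:\omega\in\Omega\}$ of unit vectors in $\mathbb{C}^d$, called *atoms*. Let $\Phi$ be the matrix with these columns, and let $^*$ denote the conjugate transpose. For $0\le j<|\Omega|$, the *cumulative coherence* is

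$$\mu_1(j)=\max_{|\Gamma|=j}\ \max_{\omega\notin\Gamma}\ \sum_{\lambda\in\Gamma}|\phi_\omega^*\phi_\lambda|,$$

where $\Gamma$ ranges over subsets of $\Omega$. In particular, $\mu_1(0)=0$.

### 2.1. The recovery problem

We observe $s=\Phi\alpha$, where $\alpha\in\mathbb{C}^\Omega$ has an unknown support $\Lambda$ of size $m$, with $1\le m<|\Omega|$. The goal is to find $\alpha$. In the theorem of [2], $\alpha$ is the indicator vector of $\Lambda$. Throughout, we write

$$\rho=\mu_1(m-1),$$

with the convention that $\rho^0=1$ even when $\rho=0$.

### 2.2. The iterative thresholding algorithm

For $\theta>0$, the operator $H_\theta$ keeps each entry of modulus at least

$$\tau=\theta/2$$

and sets the other entries to zero.

**Algorithm 1** (GENERAL IT, hard [2]). *Start from $c^0=0$ and, for $t=0,1,2,\dots$, compute*

$$z^t=c^t+\Phi^*(s-\Phi c^t),\qquad c^{t+1}=H_\theta(z^t).$$

## 3. MAIN RESULTS

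We state the theorem of [2] with the threshold and the rate made explicit.

**Theorem 3.1.** *Let $s=\Phi\alpha$, where $\alpha$ is the indicator vector of a set $\Lambda$ of size $m$. Suppose that $\mu_1(m-1)+\mu_1(m)<1$, and choose any threshold in the nonempty range*

$$\mu_1(m)<\tau<1-\mu_1(m-1). \tag{1}$$

*Then, for every $t\ge0$, the iterates of* GENERAL IT *satisfy*

$$|c^t_\omega-\alpha_\omega|\le\rho^t\alpha_\omega\qquad\text{for all }\omega\in\Omega. \tag{2}$$

*Since $\rho<1$, the support of $c^t$ is exactly $\Lambda$ for all $t\ge1$, and $\alpha$ is recovered to any prescribed tolerance.*

*Proof.* Inequality (2) holds for $c^0=0$. Assume that it holds for $c^t$, and fix $\omega$. Since $\phi_\omega^*\phi_\omega=1$ and $\Lambda\setminus\{\omega\}$ has $m-\alpha_\omega$ elements,

$$|z^t_\omega-\alpha_\omega|=\Big|\sum_{\lambda\ne\omega}\phi_\omega^*\phi_\lambda\,(\alpha_\lambda-c^t_\lambda)\Big|\le\rho^t\mu_1(m-\alpha_\omega)<|\tau-\alpha_\omega|, \tag{3}$$

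where the last step uses (1) and $\rho^t\le1$. Thus $|z^t_\omega|$ lies on the same side of $\tau\in(0,1)$ as $\alpha_\omega\in\{0,1\}$, so $c^{t+1}_\omega=\alpha_\omega z^t_\omega$. Multiplying (3) by $\alpha_\omega$ gives

$$|c^{t+1}_\omega-\alpha_\omega|=\alpha_\omega|z^t_\omega-\alpha_\omega|\le\rho^{t+1}\alpha_\omega.\qquad\blacksquare$$

The proof in [2] places $\theta$, rather than $\theta/2$, in the interval (1). With $H_\theta$ defined as it is there and here, $\theta/2$ is the correct reading; see Section 4.

The conclusion of [2] suggests that, for general coefficients, the threshold should depend on the coherence and on the smallest and largest coefficients. The next result gives such a rule. A true coefficient may now be discarded, but only while it is smaller than the current error.

**Theorem 3.2.** *Let $s=\Phi\alpha$, where $\alpha\in\mathbb{C}^\Omega$ has support $\Lambda$ of size $m$. Suppose that the nonzero entries of $\alpha$ have $k$ distinct moduli, all in $[a,b]$ with $a>0$, and that*

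$$b\,\mu_1(m)<\tau\le a\,\big(1-\mu_1(m-1)\big). \tag{4}$$

*Then $\rho<1$, every iterate of* GENERAL IT *vanishes outside $\Lambda$, and*

$$\|c^t-\alpha\|_\infty\le b\,\rho^{\,t-k+1}\qquad\text{for all }t\ge k-1.$$

*Proof.* Condition (4) forces $\rho<1$. Put $r_t=\|c^t-\alpha\|_\infty$. Assume that $c^t$ vanishes outside $\Lambda$ and that $r_t\le b$, as is true for $t=0$. The identity in (3) holds for every $\alpha$, and it gives

$$|z^t_\omega-\alpha_\omega|\le r_t\,\mu_1\big(|\Lambda\setminus\{\omega\}|\big).$$

Outside $\Lambda$ this bound is less than $\tau$, so $c^{t+1}$ vanishes there. An entry in $\Lambda$ that is kept has error at most $\rho r_t$. An entry in $\Lambda$ that is discarded has error $|\alpha_\omega|$, and

$$|\alpha_\omega|-\rho r_t\le|z^t_\omega|<\tau\le(1-\rho)|\alpha_\omega|$$

shows that $|\alpha_\omega|<r_t$.

Hence either $r_{t+1}\le\rho r_t$, or $r_{t+1}$ is one of the $k$ moduli and is strictly less than $r_t$. In both cases $r_{t+1}\le r_t$, so the assumptions persist. Since $r_0$ is the largest modulus, the second case occurs at most $k-1$ times. ■

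Taking $a=b=k=1$ shows that the support and rate conclusions of Theorem 3.1 also hold for coefficients with arbitrary complex phases, and at the upper endpoint of (1). In general, a threshold satisfying (4) exists precisely when

$$\mu_1(m-1)+\frac ba\,\mu_1(m)<1.$$

The standard condition for one-step thresholding [4, Chapter 5] is more restrictive, as it multiplies both terms by $b/a$.

## 4. EXAMPLES

We test the range (4) on a dictionary whose iterates can be followed by hand. Fix $m\ge1$, $0<a\le b$, and $\mu>0$ with $bm\mu<a(1-(m-1)\mu)$. In particular, $m\mu<1$. Choose $n$ so that $(n-m-1)m\mu^2\ge2$. Writing $J$ for an all-ones matrix, consider the block diagonal matrix with blocks

$$(1+\mu)I_m-\mu J_m\qquad\text{and}\qquad(1-\mu)I_n+\mu J_n.$$

It is positive definite with unit diagonal, so it equals $\Phi^*\Phi$ for some dictionary. This dictionary has $\mu_1(j)=j\mu$ for $j\le m$. It can be made redundant, without affecting what follows, by adding the vertices of a regular simplex in an orthogonal space of dimension at least $1/\mu$.

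**A threshold that is too high.** Suppose that $\tau>a(1-(m-1)\mu)$. Let $\alpha$ equal $a$ on the first block and zero elsewhere. Then $\Phi^*s=(1-(m-1)\mu)\alpha$, so every entry is discarded and $c^t=0$ for all $t$.

**A threshold that is too low.** Suppose that $\tau\le bm\mu$, and rescale so that $b=1$. Let $\alpha$ be the indicator vector of $m$ indices in the second block. The iterates vanish outside that block, so we consider only its coordinates.

The entries of $\Phi^*s$ are $1+(m-1)\mu$ on $\Lambda$ and $m\mu$ elsewhere, and all are kept. For $t=1$, the error $e^t=c^t-\alpha$ therefore has two properties: its entries are all nonnegative or all nonpositive, and those outside $\Lambda$ have modulus at least $m\mu$. Whenever these properties hold, the numbers

$$z^t_\omega-\alpha_\omega=-\mu\sum_{\lambda\ne\omega}e^t_\lambda$$

share a sign and have modulus at least $(n-m-1)m\mu^2\ge2$. Then $|z^t_\omega|\ge1>\tau$, so all entries are kept and both properties pass to $e^{t+1}$. It follows that $\|c^t-\alpha\|_\infty\ge2$ for all $t\ge2$.

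For this dictionary, then, a threshold recovers every $m$-term vector with moduli in $[a,b]$ if and only if it satisfies (4). When $a=b=1$, the second example includes values of $\theta$ just above $\mu_1(m)$, which is why (1) must be imposed on $\theta/2$.

## 5. CONCLUSION

The recovery theorem for GENERAL IT follows from the invariant $|c^t_\omega-\alpha_\omega|\le\rho^t\alpha_\omega$, whose proof needs only the triangle inequality and the definition of cumulative coherence. The same estimate gives the threshold rule (4) for arbitrary complex coefficients. That rule is sharp in the worst case, although particular dictionaries may admit a wider range.

## 6. REFERENCES

[1] I. Daubechies, M. Defrise, and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, pp. 1413–1457, 2004.

[2] K. K. Herrity, A. C. Gilbert, and J. A. Tropp, "Sparse approximation via iterative thresholding," in *Proc. IEEE ICASSP*, vol. 3, pp. 624–627, 2006.

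[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[5] A. Maleki, "Coherence analysis of iterative thresholding algorithms," arXiv:0904.1193, 2009.

[6] J. Zeng, S. Lin, and Z. Xu, "Sparse solution of underdetermined linear equations via adaptively iterative thresholding," arXiv:1310.3954, 2013.

[7] Y. Jiao, B. Jin, and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," arXiv:1704.03121, 2017.
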